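# Strategic Regression in the Open: The Cost of Publishing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys labels for a $d$-dimensional linear regression from $N$ workers over $T$ rounds. She pays a flat wage, has no ground truth, and can punish a worker only by withholding future work. Liu and Chen showed that when workers choose only their effort, the wage premium and the equilibrium error can both be $O(\sqrt{\log T/T})$. We ask what survives if the learner publishes her running model and workers can blend it into their reports.

Let $D=2+d/N$. In the Gaussian model, for all large $T$, the least possible sum of wage premium, equilibrium error and fraction of unassigned work is $\Theta(\log D/\sqrt D)$. If publication is delayed by $\delta T$ rounds, with $\delta\le1/8$, it is
$$\Theta\Big(\sqrt{\log D\cdot\log\min\{D,1/\delta\}/D}\Big).$$
Thus a longer horizon does not help, more workers hurt, and the cost is constant once $N\ge d$. The upper bound holds even if every report is disclosed. The lower bound needs only the model to be disclosed, and it survives small privacy noise.

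## 1 Introduction

Many models are visible while they are being trained. A federated server broadcasts its iterate, and a labeling platform shows its current predictions. A contributor who sees the model can lean on it: he takes a cheap measurement, pulls it toward the model's prediction, and submits something that looks like careful work.

Liu and Chen [1] proposed SR-UCB, which pays a flat wage and gives future tasks to workers whose labels agree with a regression fitted to their peers. They let the workers' indexes be published, note that this choice is debatable, and study its effect on privacy. Publication cannot help their workers disguise low effort, because those workers submit whatever they measure. Yet their online index already tells a worker how far his label lies from the peers' prediction. We study the direct form of this leak, in which the model itself is published and workers may edit their labels.

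Our contributions are as follows.

- We prove a lower bound for all flat-wage selection mechanisms. It depends on $d/N$ and on the delay, and it does not vanish as $T$ grows (Theorem 1).
- We give a mechanism, SR-Open, that matches it up to a constant factor against all adaptive effort and reporting strategies (Theorem 2). It works even when the learner has no secrets, because it checks each report against data that the worker had not yet seen.
- For immediate publication and permanent dismissals, the full factor $\log D$ is necessary even if a small constant fraction of honest work may be lost (Theorem 3).

## 2 Related work

Cai, Daskalakis and Papadimitriou [2] induce effort in one-shot regression through report-dependent payments. Peer prediction [3] has been extended to datasets [4], and Chen, Zhu and Kandasamy [5] deter fabrication in mean estimation. In these works an agent reports without seeing the reference data. Srinivasan, Karger and Chen [6] allow public sequential reports and score each against a later one. We borrow this idea, although their agents report once and exert no effort. Dismissal after a statistical review goes back at least to Radner [7].

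Free-riding on a broadcast model was studied by Lin, Du and Liu [8] and by Fraboni, Vidal and Lorenzi [9], who analyze particular attacks and defenses. Dorner et al. [10] use side payments to deter manipulated updates. Effort can also be weakened by public ratings [11] and by a reliable AI assistant [12]. We know of no earlier matching bounds for the cost of publishing a model.

The closest statistical work is sample amplification [13, 14]. From $n$ Gaussian samples in dimension $d$ one can forge $\Theta(n/\sqrt d)$ more without detection, and a better estimate of the distribution permits more forgery. That principle suggests the factor $\sqrt{N/d}$. Its verifier, however, acts once and knows the distribution. Ours acts repeatedly and may know nothing that the forger does not, which changes both the rate and the test. Our proofs also use chaining in Dudley's sense (see [17]) and the second-moment method for detection, as in [15].

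## 3 Formulation

Tasks are independent and uniform on a ball in $\mathbb R^d$, as in [1]. We scale the radius to $\sqrt{d+2}$, so that $\mathbb E xx^\top=I$. In place of the boundedness assumptions of [1], we take Gaussian noise and a prior $\theta\sim\mathcal N(0,\rho^{-1}I)$.

**Agent model:** There are $N\ge2$ workers. In each round the learner selects some of them, using past tasks, past reports and her own coins. Each selected worker then receives a fresh task $x$ and chooses a precision $p\in[\underline p,\bar p]$, where $0<\underline p<1\le\bar p$. He pays the cost $e(p)$ and observes $y=\theta^\top x+z/\sqrt p$, with $z$ standard normal. He reports any number $R$ and is paid $e(1)+\gamma$, where $\gamma\ge0$. *Honest* play is $p=1$ and $R=y$.

**Assumption 1.** There are constants $\underline L,\bar L>0$ such that $e(1)-e(p)\le\bar L(1-p)$ for all $p$, and $e(1)-e(p)\ge\underline L(1-p)$ for $p\le1$.

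Every differentiable, convex, strictly increasing cost satisfies this.

**Publication:** The running model is the ridge estimate
$$a(t)=Q(t)^{-1}\sum xR,\qquad Q(t)=\rho I+\sum xx^\top,$$
with sums over all reports through round $t$. Fix $\delta\in[0,1/8]$ and let $H=\lfloor\delta T\rfloor$. In round $t$, a worker knows his own history and at least $\bar a(t)=a(t-1-H)$. At most, he also knows all tasks, reports and selections through round $t-1-H$. Our results hold for both of these disclosure levels and for everything between them.

**Learner's objective:** Honest play is a $\pi$-Bayesian Nash equilibrium ($\pi$-BNE) if no worker can raise his expected total payoff by more than $\pi T$ by deviating alone. The *idle rate* $\iota$ is the expected fraction of the $NT$ slots left unassigned under honest play. The learner minimizes the *cost* $\pi+\gamma+\iota$.

Throughout,
$$D=2+d/N,\qquad \Lambda=\log\min\{D,1/\delta\},$$
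with $1/0=\infty$. Positive constants $c,C,\dots$ depend only on $\underline p,\bar p,\underline L,\bar L$. We assume $T\ge C(d+\rho)^5$ for a large enough $C$. The exponent is not optimized.

## 4 SR-Open: A chained index

**Per-round payment** The wage is $e(1)+\gamma$, for any $\gamma\in[0,1]$.

**Assignment** If $D$ is below a large constant $D_0$, everyone is always selected. Otherwise we use $B=\lceil D^2\rceil$ blocks of $h=\lfloor T/B\rfloor$ rounds and leave the remaining rounds unassigned. All workers start on a roster, and those on it are selected in every round of a block. Put
$$\psi(r)=r+\lfloor\delta r\rfloor,\qquad \Delta=Td/\sqrt D.$$

---

**Algorithm 1** Review $r\ge1$ of worker $i$, held at the end of block $\psi(r)+1\le B$

**Step 1.** Let $b_r$ be the ridge estimate from the other workers' reports in blocks $1,\dots,r$. Let $P_r=\rho I+\sum xx^\top$ over those reports, and let $n_r$ be their number plus $\rho$. Let $b_r^+$ be the ridge estimate after adding $i$'s reports from blocks $1,\dots,\psi(r)$, whose Gram matrix is $G_r$. Set $w_0=0$ and
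$$w_r=P_r(b_r^+-b_r),\qquad V_r^*=\operatorname{tr}\big(P_r-P_r(P_r+G_r)^{-1}P_r\big).$$

**Step 2.** Let $r_{-1}=\psi(r)+1$, and let $r_j=\max\{0,\ r_{-1}-2^j(r_{-1}-r)\}$ for $j\ge0$. Let $J$ be the first index with $r_J=0$. In each block of $W_j=(r_j,r_{j-1}]$, fit least squares to the other workers' reports, and let $\hat\theta_j$ be the average of these fits. The index is
$$I_r=2n_r\sum_{j=0}^{J-1}\big\langle w_{r_j}-w_{r_{j+1}},\ \hat\theta_j-b_r\big\rangle-\|w_r\|^2-V_r^*.$$

**Step 3.** Keep $i$ on the roster if $I_r\ge-C_2\Delta\sqrt{\Lambda\log D}$ and
$$\|w_s-w_{s'}\|^2\le C_1dh(s-s')\quad\text{for all }0\le s'<s\le r.\tag{4.1}$$
Halt if at most $N/2$ workers remain after the review.

---

Three remarks explain the design. (1) The vector $w_r$ is the worker's correction to his peers' model, and the index asks whether it points toward $\theta$. (2) Old parts of the correction are large, but they are checked against much unseen data. Recent parts are checked against little, but (4.1) keeps them small. Each of the $J=O(\Lambda)$ parts therefore contributes at most the same order of noise. (3) A delay gives the learner a reserve of unseen data, which shortens the chain.

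## 5 Linear regression with a published model

### 5.1 A warm-up deviation

Suppose a worker chooses $p=(1-\epsilon)^2$ and reports $R=(1-\epsilon)y+\epsilon\,\bar a^\top x$. Then
$$R=\theta^\top x-\epsilon\,x^\top(\theta-\bar a)+z.\tag{5.1}$$
He saves at least $\underline L\epsilon$, and his noise has exactly the honest variance. The only trace is a small bias toward the published model.

Informally, that bias can be detected only with data he has not seen. If he acts $s$ rounds before a review, there are $s+H$ rounds of such data, and the evidence against him is about $\epsilon^2D(s+H)/T^2$. This suggests shirking at a rate proportional to $1/(s+H)$, which saves equally much on every time scale.

### 5.2 The optimal cost

**Theorem 1.** *In any mechanism with $\iota\le1/100$ for which honest play is a $\pi$-BNE,*
$$\pi+\gamma\ge c\sqrt{\frac{\Lambda\,\log\min\{D,1/\iota\}}{D}}.$$

**Theorem 2.** *For suitable constants $D_0,C_1,C_2$, SR-Open has $\iota\le C/D$, and honest play is a $C\sqrt{\Lambda\log D/D}$-BNE.*

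**Corollary 1.** *The optimal cost is $\Theta(\sqrt{\Lambda\log D/D})$.*

*Proof.* The upper bound is Theorem 2 with $\gamma=0$. If $\iota>D^{-1/4}/100$, the idle rate alone gives the lower bound. Otherwise apply Theorem 1. ∎

Immediate publication thus costs $\log D/\sqrt D$, and a delay of $T/8$ costs $\sqrt{\log D/D}$. The second expression is the rate of SR-UCB with $D$ in place of $T$.

A learner who need not publish the pooled model can do much better. She splits the workers into groups of two or three and runs SR-Open in each, disclosing nothing across groups. Her cost is then $O(\log(2d)/\sqrt d)$ for every $N$. So for $N\le d$, publishing the pooled model multiplies the cost by at least $\sqrt N$, up to a logarithmic factor.

## 6 Tolerating false dismissals

One factor $\sqrt{\log D}$ in Theorem 1 comes from keeping the idle rate small. With immediate publication, dismissing more readily does not remove it. Call a mechanism a *dismissal rule* if a worker who is once unselected is never selected again. SR-Open is one.

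**Theorem 3.** *Let $\delta=0$. In any dismissal rule with $\iota\le1/100$ for which honest play is a $\pi$-BNE, $\pi+\gamma\ge c\log D/\sqrt D$.*

The deviating worker secretly draws a date and shirks harder as it approaches. A learner who knew the date could catch him. But the evidence for different dates is only logarithmically correlated, and the average over dates looks honest.

For mechanisms that suspend and readmit workers at a constant idle rate, our bounds on $\pi+\gamma$ still differ by a factor $\sqrt{\log D}$. This does not affect Corollary 1.

## 7 Privacy preserving publication

**Proposition 1.** *Theorem 1 remains true if the learner publishes $\bar a(t)=a(t-1-H)+v(t)$, for any $H\le\delta T$ and any noise of her making that satisfies $\mathbb E\|v(t)\|^2\le\delta d/(NT)$ for $t>T/2$ under every play.*

Fix $d$ and $N$, and take $H=0$ and $\delta=1/(8D)$. Noise of mean square $o(1/T)$ then leaves the cost at $\Omega(\log D/\sqrt D)$. The partial-sum method of [1] adds noise of mean square only $\mathrm{polylog}(T)/T^2$ in these rounds. Noise at that scale can hide individual labels, but it does not prevent free-riding.

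# APPENDIX

## 8 Proofs for Sections 5 and 7

### 8.1 Results needed for the proofs

The matrix Chernoff bound [16] gives, for $k$ independent tasks and $0<\varepsilon\le1$,
$$\Pr\Big[\big\|\textstyle\sum xx^\top-kI\big\|>\varepsilon k\Big]\le2d\,e^{-\varepsilon^2k/(3(d+2))}.\tag{8.1}$$
The one-dimensional marginals of a task are subgaussian with an absolute constant [17, §3.4]. We also use that the Gaussian posterior formulas remain valid when measurements are chosen adaptively from the observed past.

**Lemma 1.** *Let $S_k=\sum_{j\le k}\alpha_jA_jx_jg_j$. Here the matrix $A_j$ is determined by the past, $x_j$ is a fresh task, $\alpha_j\in[-1,1]$ is determined by the past and $x_j$, and $g_j$ is a fresh standard normal. Let $V_k=\sum_{j\le k}\alpha_j^2\|A_jx_j\|^2$.*

*Fix numbers $\zeta_j$ with $\sum\zeta_j^2\le s$ and $\zeta_j^2\le s/d$, and let $0<u\le\sqrt d$. Outside an event of probability $2e^{-cu^2}$, if $\|A_j\|\le\zeta_j$ for all $j$, then for all $k$,*
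$$\big|\|S_k\|^2-V_k\big|\le us\sqrt d,\qquad \|S_k\|^2\le4sd.$$

*Proof.* Stop before the first step with $\|A_j\|>\zeta_j$ or $\|S_{j-1}\|^2>4sd$. The increments of $\|S\|^2-V$ are
$$Y_j=2\alpha_j\langle A_j^\top S_{j-1},x_j\rangle g_j+\alpha_j^2\|A_jx_j\|^2(g_j^2-1).$$
They are conditionally centered, with subexponential norm at most $C\zeta_j\sqrt{sd}\le Cs$. Hence $\mathbb E[e^{tY_j}\mid\text{past}]\le e^{Ct^2\zeta_j^2sd}$ for $|t|\le c/s$.

The maximal inequality with $t=\pm c'u/(s\sqrt d)$ gives the first bound for the stopped process. Since $V_k\le3sd$, the second bound follows, and so the second stopping condition never occurs. ∎

### 8.2 Proof for Theorem 1 and Proposition 1

Let $\mathbb P$ be the law under honest play. Fix a worker $i$ with at most $\iota T$ expected idle rounds.

Put $t_0=\lceil T/2\rceil$, $n=NT/8$ and $\mathcal E=\{Q(t_0)\succeq nI\}$. By Markov's inequality, at least $NT/4$ tasks are issued by round $t_0$ with probability at least $1-4\iota$. The issued tasks, taken in order, are i.i.d. So (8.1), applied to the first $\lceil NT/4\rceil$ of them, gives $\mathbb P(\mathcal E)\ge0.9$.

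**The deviation.** For a small constant $\kappa$, let
$$\lambda=\log\min\{D,1/\iota\},\quad \ell=T\max\{\delta,D^{-1/4}\},\quad W=\lfloor T/8\rfloor,\quad A=\kappa T\sqrt{\lambda/(D\Lambda)}.$$
Given $\tau\in(T-W,T]$, worker $i$ uses (5.1) with
$$\epsilon_t=\frac{A}{\tau-t+\ell}\qquad(\tau-W<t\le\tau),$$
and with $\epsilon_t=0$ in all other rounds. This is feasible because $A/\ell\le2\kappa$. Every round with $\epsilon_t>0$ has $t-1-H\ge t_0$. Also $\sum_t\epsilon_t=\Theta(A\Lambda)$, and for $t\le\tau$,
$$\sigma_t:=\sum_{s\le t}\epsilon_s^2\le\frac{2A^2}{\tau-t+\ell}\le8\kappa^2\ell.\tag{8.2}$$

By averaging, we can choose $\tau$ so that the $\mathbb P$-expected sum of $\epsilon_t$ over $i$'s idle rounds is at most $9\iota\sum_t\epsilon_t$. Let $F$ be the event that his selected rounds carry at least half of $\sum_t\epsilon_t$. Then $\mathbb P(F^c\mid\mathcal E)\le20\iota$.

Let $\mathbb P'$ be the law under the deviation. It agrees with $\mathbb P$ through round $t_0$. Expectations below are under $\mathbb P'(\cdot\mid\mathcal E)$.

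**The two posteriors.** List the slots in time order, with $i$ first in each round, and put $x_k=0$ in unassigned slots. Let $\epsilon_k$ be the rate used in slot $k$, which is zero for peers, and let $\beta_k=1-\epsilon_k$. Let $\mathcal H_k$ be the transcript through slot $k$, including the learner's coins.

Given $\mathcal H_k$, the posterior of $\theta$ is $\mathcal N(a_k,Q_k^{-1})$ under $\mathbb P$. Under $\mathbb P'$ it is $\mathcal N(m_k,\tilde Q_k^{-1})$, where $\tilde Q_k=\rho I+\sum_{s\le k}\beta_s^2x_sx_s^\top$. On $\mathcal E$, both precision matrices are at least $nI$ from round $t_0$ on.

Write $\phi_s=\theta-\bar a_s$, where $\bar a_s$ is the model published for slot $s$. By (5.1),
$$Q_k(\theta-a_k)=\rho\theta-\sum_{s\le k}x_sz_s+\sum_{s\le k}\epsilon_sx_sx_s^\top\phi_s.$$
The gradient of the log posterior under $\mathbb P'$ is $\sum\beta_sx_sz_s-\rho\theta$, and it has conditional mean zero. Adding it gives
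$$Q_k(m_k-a_k)=\mathbb E\Big[\sum_{s\le k}\epsilon_sx_s(x_s^\top\phi_s-z_s)\ \Big|\ \mathcal H_k\Big].\tag{8.3}$$

We claim that for every slot $k$ in a round $t\le\tau$,
$$\mathbb E\|m_k-a_k\|^2\le Cd\sigma_t/n^2\le d/n.\tag{8.4}$$
Suppose this holds for earlier rounds. Each $\phi_s$ with $\epsilon_s>0$ is the sum of a posterior error, an earlier difference $m-a$, and $-v$. Hence $\mathbb E\|\phi_s\|^2\le9d/n$. Split the sum in (8.3), taken over assigned slots, into
$$-\sum\epsilon_sx_sz_s,\qquad\sum\epsilon_s(x_sx_s^\top-I)\phi_s,\qquad\sum\epsilon_s\phi_s.$$
The first two are martingales given $\theta$, and we bound the third by Cauchy–Schwarz. Their second moments total at most $\sigma_t\big(d+(d+2+T)\,9d/n\big)\le Cd\sigma_t$. Jensen's inequality gives the first bound in (8.4), and (8.2) gives the second for small $\kappa$.

Since $m$ is a martingale, its mean squared change over $H$ rounds equals the expected drop in $\operatorname{tr}\tilde Q^{-1}$. This is at most $NH(d+2)/n^2$. Together with (8.2), (8.4) and the noise bound, it shows that in each deviating slot
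$$\mathbb E\|m_{k-1}-\bar a_k\|^2\le CN\ell d/n^2.\tag{8.5}$$

**The divergence.** Given $\mathcal H_{k-1}$ and $x_k$, the next report is Gaussian under both laws. The means differ by
$$\mu_k=x_k^\top\big[(m_{k-1}-a_{k-1})-\epsilon_k(m_{k-1}-\bar a_k)\big].$$
Both variances lie in $[1,1+\nu]$, where $\nu=(d+2)/n$. So the slot contributes at most $\mathbb E\mu_k^2/2+\nu^2$ to the Kullback–Leibler divergence. For transcripts through round $\tau$, conditioned on $\mathcal E$, the chain rule gives
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac{CNd}{n^2}\Big(\sum_{t\le\tau}\sigma_t+\ell\sigma_\tau\Big)+NT\nu^2\le\frac{CDA^2\Lambda}{T^2}+\frac{Cd^2}{T}\le\frac\lambda{10}.$$

Data processing applied to the event $F^c$ now yields
$$\mathbb P'(F^c\mid\mathcal E)\le\frac{\lambda/10+\log2}{\log(1/(20\iota))}\le\frac34.$$
Hence $\mathbb P'(F)\ge1/5$. Every round pays the deviator a nonnegative net amount, so he earns at least $cA\Lambda=c\kappa T\sqrt{\lambda\Lambda/D}$ in expectation. Honest play earns at most $\gamma T$. ∎

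### 8.3 Proof for Theorem 2

If $D<D_0$, then $\iota=0$ and $\pi\le\bar L$, which suffices. Otherwise $N\le2d/D$, $D\le d$ and $h\ge\max\{d^3,\rho\}$. Fix a worker $i$ with an arbitrary strategy, and let his peers be honest.

**An extended run.** At the moment when the mechanism would dismiss $i$ or halt, let it instead keep the roster of the last block until block $B$. Extend $i$'s strategy by honest play on any view that cannot arise in the real run. The two runs agree up to that moment. In the extended run, $i$'s own selection tells him nothing, and he always has at least $N/4$ peers. We analyze this run.

Draw tasks for all slots in advance, keeping each hidden until it is issued. Let $\mathcal X$ be the event that both of the following hold:

- Every worker's Gram matrix in every block is within $h/\sqrt D$ of $hI$.
- The sum of $d+2-\|x\|^2$ over $i$'s tasks is at most $3T$.

By (8.1) and Chebyshev's inequality, $\Pr[\mathcal X]\ge1-C/D$.

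**Stages.** Reorder the labels into stages. Stage $s$ contains the peers' block $s$ and the one or two blocks of $i$ in $(\psi(s-1),\psi(s)]$. If there are two, the earlier comes first. His block $\psi(s)$ is then interleaved round by round with the peers' block $s$, with $i$ first.

Because $(\psi(s)-s)h\le H$, everything $i$ knows when he acts is determined by his coins, his current task and the labels listed earlier. The roster of block $s$ is determined by earlier stages. So, given his coins and any initial part of the list, $\theta$ has posterior $\mathcal N(m,\tilde Q^{-1})$ with $\tilde Q=P+\tilde G$. Here $P=\rho I+\sum xx^\top$ over the listed peer labels, and $\tilde G=\sum p\,xx^\top$ over his own. Let $b$ be the peers' ridge estimate, and put
$$\omega=P(m-b),\qquad V=\operatorname{tr}(P-P\tilde Q^{-1}P).$$
A subscript $r$ denotes the value at the end of stage $r$. If $i$ is honest, then $\omega_r=w_r$ and $V_r=V_r^*$.

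**Lemma 2.** *There is a constant $C_1$ such that, with probability at least $1-C/D$, for all reviews $r$ and all $1\le s<r$,*
$$\|\omega_r-\omega_s\|^2\le C_1dh(r-s),\qquad\|\omega_r\|^2\le CTd,\qquad\big|\|\omega_r\|^2-V_r\big|\le C\Delta\sqrt{\log D}.$$
*If $i$ is honest, the first bound also holds for $s=0$.*

**Lemma 3.** *There is a constant $C_2$ such that, with probability at least $1-C/D$, every review that satisfies (4.1) has*
$$\Big|I_r+\|w_r-\omega_r\|^2+(V_r^*-V_r)\Big|\le C_2\Delta\sqrt{\Lambda\log D}.$$

The proofs use only the size and predictability of the roster, so we may fix $C_1$ first and then $C_2$.

**Honest play.** By the lemmas, an honest worker fails some review with probability at most $C/D$. Halting requires $N/2$ failures, so by Markov's inequality it has probability at most $2C/D$. Hence $\iota\le C'/D$, and each honest worker earns at least $\gamma T(1-C'/D)$.

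**Deviations.** Let $K_r=\sum(1-p)$ over $i$'s blocks $1,\dots,\psi(r)$, and put $Q_r=P_r+G_r$ and $E=Q_r-\tilde Q_r$. Then
$$\tilde Q_r^{-1}-Q_r^{-1}-Q_r^{-1}EQ_r^{-1}=Q_r^{-1}E\tilde Q_r^{-1}EQ_r^{-1}\succeq0.$$
On $\mathcal X$, the matrix $P_rQ_r^{-1}$ is within $C/\sqrt D$ of $\chi I$, where $\chi=n_r/(n_r+\psi(r)h)\ge1/4$. Therefore
$$V_r^*-V_r\ge\sum(1-p)\|P_rQ_r^{-1}x\|^2\ge\chi^2(d+2)K_r-C\Delta.$$
By Lemma 3, outside an event of probability $C/D$, passing review $r$ forces $K_r\le CT\sqrt{\Lambda\log D/D}$.

Let $r$ be the last review he passes in the real run, or $0$ if there is none. He works at most three blocks beyond block $\psi(r)$. So the expectation of $\sum(1-p)$ over all his real tasks is at most
$$CT\sqrt{\Lambda\log D/D}+3h+CT/D.$$
By Assumption 1, his payoff is at most $\gamma T$ plus $\bar L$ times this quantity. Comparing with the honest payoff proves the theorem. ∎

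### 8.4 Proof for Lemma 2

The normal equations give two expressions for $\omega$:
$$\omega=Pm-\sum_{\text{peers}}xy=\sum_{\text{own}}p\,xy-\tilde Gm.$$
A label of precision $p$ changes $m$ by $\alpha\tilde Q^{-1}xg$. Here $g$ is a fresh standard normal and $\alpha^2=p/(1+p\,x^\top\tilde Q^{-1}x)\le\bar p$. So it changes $\omega$ by $\alpha Axg$, where $A=P\tilde Q^{-1}$ for his own labels and $A=-\tilde G\tilde Q^{-1}$ for the peers' labels.

The same label lowers $\tilde Q^{-1}$ by $\alpha^2\tilde Q^{-1}xx^\top\tilde Q^{-1}$. Since
$$P-P\tilde Q^{-1}P=\tilde G-\tilde G\tilde Q^{-1}\tilde G,$$
it raises $V$ by $\alpha^2\|Ax\|^2$ in both cases. After absorbing $\sqrt{\bar p}$ into $A$, we are in the setting of Lemma 1.

On $\mathcal X$, during a stage $s\ge2$, we have $\|\tilde G\|\le2\bar psh$ and $\tilde Q\succeq(s-1)NhI/8$. Thus $\|\tilde G\tilde Q^{-1}\|\le C/N$ and $\|P\tilde Q^{-1}\|\le C$. Over stages $s+1,\dots,r$ with $s\ge1$, the squares of these bounds sum to at most $Ch(r-s)$. Apply Lemma 1 with $u=C\sqrt{\log D}\le\sqrt d$, and take a union bound over the at most $B^2$ pairs. This gives the first claim, and also
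$$\big|\|\omega_r-\omega_1\|^2-(V_r-V_1)\big|\le CT\sqrt{d\log D}\le C\Delta\sqrt{\log D}.$$

For stage 1, we have $\mathbb E\|\omega_1\|^2=\mathbb EV_1$ and $V_1\le3\bar phd$. By Markov's inequality, $\|\omega_1\|^2\le Dhd\le Td/D$ with probability at least $1-C/D$. Then $V_1$, $\|\omega_1\|^2$ and $|\langle\omega_1,\omega_r-\omega_1\rangle|$ are all at most $C\Delta$. The second and third claims follow.

If $i$ is honest, then given the tasks, $\omega_1$ is a centered Gaussian with covariance at most $G_1\preceq2hI$ on $\mathcal X$. So $\|\omega_1\|^2\le8hd$ except with probability $e^{-d/2}$. The triangle inequality now covers $s=0$. ∎

### 8.5 Proof for Lemma 3

The increments $w_{r_j}-w_{r_{j+1}}$ sum to $w_r$, and $m_r-b_r=P_r^{-1}\omega_r$. Hence
$$I_r=\|\omega_r\|^2-\|w_r-\omega_r\|^2-V_r^*+2(U_1+U_2+U_3),$$
where
$$U_1=\langle w_r,(n_rP_r^{-1}-I)\omega_r\rangle,\qquad U_2=n_r\langle w_r,\theta-m_r\rangle,$$
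$$U_3=n_r\sum_j\langle w_{r_j}-w_{r_{j+1}},\hat\theta_j-\theta\rangle.$$
By Lemma 2 it suffices to bound these three terms on $\mathcal X$. We use $\|w_r\|^2\le C_1Td$, $n_r\le NT$ and $NdT^2\le2\Delta^2$.

First, $\|n_rP_r^{-1}-I\|\le2/\sqrt D$, so $|U_1|\le C\Delta$.

Second, given stages $1,\dots,r$, the term $U_2$ is a centered Gaussian with variance $n_r^2w_r^\top\tilde Q_r^{-1}w_r$. On $\mathcal X$ and under (4.1), this is at most $2n_r\|w_r\|^2\le C\Delta^2$. So $|U_2|\le C\Delta\sqrt{\log D}$ except with probability $D^{-3}$.

For $U_3$, condition on $\theta$, on all tasks, and on $i$'s coins and noises. Reveal the peers' noises one block at a time. After block $s$, both $w_s$ and the roster of block $s+1$ are determined. The least-squares error of block $s+1$ is then a centered Gaussian with covariance at most $8I/(Nh)$.

Replace by zero each increment $w_{r_j}-w_{r_{j+1}}$ that violates (4.1). Each increment is known before its window $W_j$ begins, the windows are disjoint, and $r_j-r_{j+1}\le2|W_j|$. The sum in $U_3$ is therefore a martingale with conditionally Gaussian increments. Its total conditional variance is at most
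$$\sum_{j<J}2C_1dh|W_j|\cdot\frac{8}{Nh|W_j|}=\frac{16C_1Jd}{N}.$$
Moreover $J\le1+\log_2(1+\min\{B,1/\delta\})\le C\Lambda$. So $|U_3|\le C\Delta\sqrt{\Lambda\log D}$ except with probability $D^{-3}$.

A union bound over the at most $B$ reviews completes the proof. ∎

## 9 Proof for Section 6

By Theorem 1 we may assume that $D$ is large, so that $D\le d$. Keep $i,t_0,n,\nu,\mathcal E$ and the slot order from Section 8.2. All probabilities here are under $\mathbb P$.

Let $M=\lfloor D^{1/4}\rfloor$, and take $M$ consecutive periods of $\ell=\lfloor T/(4M)\rfloor$ rounds after $t_0$. For each integer $\tau\in[M/2,M]$, strategy $\tau$ uses (5.1) in period $j\le\tau$ with
$$\epsilon_j^\tau=\frac{\kappa M}{\sqrt D\,(\tau-j+1)},$$
and is honest otherwise. Let $m^\tau$ and $\tilde Q^\tau$ be the posterior mean and precision computed from the transcript as if strategy $\tau$ were being played.

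**Bounding the posterior gaps.** Consider one slot. Let $q=x^\top Q^{-1}x$ and $\xi=R-a^\top x$, with $Q$ and $a$ taken before the slot. Then $\xi$ is conditionally $\mathcal N(0,1+q)$. With $\beta=1-\epsilon$, the Gaussian update formulas show that $\tilde Q^\tau(m^\tau-a)$ changes by
$$\Big(\frac{(1-\beta^2)q}{1+q}-\epsilon\Big)x\xi+\frac{(Q-\tilde Q^\tau)Q^{-1}x\xi}{1+q}.\tag{9.1}$$
The first coefficient is at most $\epsilon$ in absolute value.

Put $s_{\tau,j}=\ell\sum_{j'\le j}(\epsilon_{j'}^\tau)^2$. By (8.1), with probability at least $0.99$, worker $i$'s Gram matrix is at most $2\ell I$ in every period. Then through period $j$,
$$\|Q-\tilde Q^\tau\|\le4\ell\sum_{j'\le j}\epsilon_{j'}^\tau\le2\sqrt{Ts_{\tau,j}}.$$
On $\mathcal E$, apply Lemma 1 to each term of (9.1), with $s=Cs_{\tau,j}$ and $u=\sqrt d$. Except with further probability $4M^2e^{-cd}\le0.01$, for every $\tau$ and throughout every period $j\le\tau$,
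$$\|m^\tau-a\|^2\le u_{\tau,j}^2:=\frac{C\kappa^2}{N\ell(\tau-j+1)}.\tag{9.2}$$

Let $L_\tau$ be the likelihood ratio of strategy $\tau$ against honest play, for the transcript through period $\tau$. Stop all these ratios at $t_0$ if $\mathcal E$ fails, and otherwise just before any slot at whose start (9.2) fails for some $\tau$. Each stopped ratio has mean one.

**The second moment.** The integral of $f_1f_2/f_0$, for the densities $f_0,f_1,f_2$ of $\mathcal N(0,1)$, $\mathcal N(\mu,1+v)$ and $\mathcal N(\mu',1+v')$, equals
$$(1-vv')^{-1/2}\exp\Big(\frac{2\mu\mu'+v'\mu^2+v\mu'^2}{2(1-vv')}\Big).$$
Apply this to the standardized next report under strategies $\tau\le\tau'$. Before stopping we have $|v|,|v'|\le\nu$ and $|\mu|\le|x^\top(m^\tau-a)|\le1$, and likewise for $\mu'$. Averaging over $x$, one slot in period $j\le\tau$ multiplies the conditional expectation of the product of the two ratios by at most
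$$1+C\big(u_{\tau,j}u_{\tau',j}+\nu^2+\nu u_{\tau,j}^2+\nu u_{\tau',j}^2\big).$$
After period $\tau$ the product is a martingale. The terms containing $\nu$ sum to at most $Cd^2/T\le\kappa^2$. Writing $g=\tau'-\tau$, we obtain
$$\log\mathbb E[L_\tau L_{\tau'}]\le\kappa^2+C\kappa^2\sum_{k=1}^M\frac1{\sqrt{k(k+g)}}\le C'\kappa^2\Big(1+\log\frac M{g+1}\Big).$$

The average of $\sqrt{M/(g+1)}$ over pairs of strategies is bounded by a constant. By Jensen's inequality, the average $\bar L_*$ of the ratios $L_\tau$ therefore satisfies $\mathbb E\bar L_*^2\le e^{C\kappa^2}$. Choose $\kappa$ so that $\operatorname{Var}\bar L_*\le1/16$.

**The gain.** Since dismissal is permanent, $i$ is still employed at the end of period $M$ with probability at least $1-5\iota$. Let $F$ be the event that this happens and the ratios are never stopped. Then $\mathbb P(F)\ge3/4$, so by Cauchy–Schwarz $\mathbb E[\bar L_*1_F]\ge1/2$.

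Hence some $\tau$ has $\mathbb E[L_\tau1_F]\ge1/2$. Under that strategy, $i$ remains employed through period $\tau$ with probability at least $1/2$. He then saves at least
$$\underline L\,\ell\sum_{j\le\tau}\epsilon_j^\tau\ge cT\log D/\sqrt D.$$
His payoff is never negative, and honest play earns at most $\gamma T$. This proves Theorem 3. ∎
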